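\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\title{\LARGE \bf
A Short Convergence Proof for the Periodic Event-Triggered Explicit Reference Governor on $SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short proof of the theorem of Nakano, Suzuki, Ohashi, Chikami, and Otabe on safety and convergence of the Periodic Event-Triggered Explicit Reference Governor (PET-ERG) on $SO(3)$.
The hypotheses are those of the original proof: locally Lipschitz data, a positive safety threshold below the energy of the undesired equilibria, a constant target, and a safe initial state whose attitude lies in the domain of attraction of the navigation field.
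The key observation is that the auxiliary reference only moves forward along one convergent curve, so it has a limit regardless of the triggering.
The body settles at this limit, the trigger then stays on, and this forces the limit to be the target.
No dwell-time estimate, total-variation bound, or use of Barbalat's Lemma is needed.
When the repulsive potential vanishes near the target, exponential convergence follows by linearization.
The same proofs apply to the continuous-time governor.
\end{abstract}

\section{INTRODUCTION}
A rigid body that changes its orientation must often respect a torque limit and keep an instrument out of a forbidden cone.
The Explicit Reference Governor (ERG) \cite{garone,nicotra} meets such requirements without online optimization.
It moves the reference of a stabilized plant along a navigation field, at a speed set by the current safety margin.
An ERG that operates directly on $SO(3)$ was developed in \cite{nakano2023}.

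For this scheme, the delicate question is whether the attitude $R$ itself, and not only the auxiliary reference $R_g$, reaches the target $R_d$.
Nakano et al.\ \cite{pet} identified the total variation of $R_g$ as the obstacle and introduced a periodic event trigger to control it.
Their proof, the only previous one known to us, shows that every successful test yields a definite amount of progress.
It deduces that $R_g\to R_d$, sums the motion of $R_g$ over the active intervals, and applies Barbalat's Lemma twice.
Cascade convergence is also proved in \cite{cbf}, but for a different update law and under a strict dissipation inequality that the energy function used here does not satisfy.

In this letter, we reprove the main theorem of \cite{pet} under the same hypotheses, collected in Assumption~\ref{asm:data} and Theorem~\ref{thm:main}, by reversing the order of the argument.
We first note that $R_g$ has \emph{some} limit, next show that the body converges to it, and only then identify the limit as $R_d$.
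By that stage the trigger is permanently on, so its switching never has to be analyzed.
We also recover the exponential estimate of \cite{pet} when, as there, the repulsive potential vanishes near $R_d$.
Both results extend to the governor without a trigger.

The tools are not new.
Writing $R_g$ as a time-rescaled integral curve is taken from \cite{pet}, and the recovery of the margin under a stalled reference is a basic ERG idea \cite{garone,nicotra}.
That the body follows a convergent reference is an instance of the converging-input converging-state property \cite{sontag}.
We prove the case we need directly, by the limiting-equation argument of Markus \cite{markus} combined with that of LaSalle \cite{lasalle}.
Our contribution is to apply these ideas before the limit of $R_g$ is known.
The proofs rely only on standard existence, uniqueness, and continuation results for differential equations, Gronwall's inequality, and the Lyapunov matrix equation \cite{khalil}.

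\subsection*{Notation and Preliminaries:}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms.
For $v\in\R^3$, $\hat v$ is the matrix of $w\mapsto v\times w$, and $(\cdot)^\vee$ is the inverse of $v\mapsto\hat v$.
Let $\sk(A)=\frac12(A-A^\T)$ and $\phi(Q)=\frac12\tr(I_3-Q)$.
For $Q,Q'\in SO(3)$ and $v\in\R^3$,
\begin{gather}
\|Q-Q'\|^2=4\phi(Q^\T Q'),\quad
\tr(\hat vQ)=-2v^\T\sk(Q)^\vee, \label{eq:ids}\\
\sk(Q)=0\ \Longrightarrow\ \phi(Q)\in\{0,2\}. \label{eq:crit}
\end{gather}
The identities \eqref{eq:ids} follow by expansion.
The implication \eqref{eq:crit} holds because a symmetric rotation has eigenvalues $(1,1,1)$ or $(1,-1,-1)$.

\section{PROBLEM STATEMENT}
A fully actuated rigid body with attitude $R\in SO(3)$, body angular velocity $\omega\in\R^3$, and inertia matrix $J=J^\T>0$ obeys
\begin{equation}\label{eq:plant}
\dot R=R\hat\omega,\qquad J\dot\omega=(J\omega)\times\omega+\tau .
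\end{equation}
The goal is to bring $(R,\omega)$ to $(R_d,0)$, for a constant admissible $R_d$, while maintaining the torque and pointing constraints
\begin{equation}\label{eq:constraints}
\|\tau\|\le\tau_{\max},\qquad a_c^\T Ra_b\ge\cos\theta_c,
\end{equation}
where $a_b$ and $a_c$ are given unit vectors.

\section{CONTROL ARCHITECTURE}
We recall the two loops of \cite{nakano2023,pet} and state which of their properties are used.

\subsection{Attitude Stabilization Controller}
With gains $k_p,k_d>0$, the inner loop applies
\begin{equation}\label{eq:pd}
\tau=k_p\sk(R^\T R_g)^\vee-k_d\omega .
\end{equation}
Its energy is
\begin{equation}\label{eq:V}
V(R,\omega,R_g)=\tfrac12\omega^\T J\omega+k_p\phi(R^\T R_g).
\end{equation}
By \eqref{eq:ids}, the derivative of $\phi(R^\T R_g)$ is $-\omega^\T\sk(R^\T R_g)^\vee-\frac12\tr(R^\T\dot R_g)$.
The kinetic term has derivative $\omega^\T\tau$, and therefore
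\begin{equation}\label{eq:Vdot}
\dot V=-k_d\|\omega\|^2-\tfrac{k_p}{2}\tr(R^\T\dot R_g).
\end{equation}

\subsection{Explicit Reference Governor (ERG)}
\subsubsection{Dynamic Safety Margin}
The margin is $m:=\Gamma(R_g)-V$, where
\[
\Gamma(R_g)=\min\{\Gamma_d,\Gamma_g(R_g),k_p(2-\varepsilon_\Gamma)\},\quad \varepsilon_\Gamma\in(0,2).
\]
The thresholds $\Gamma_d$ and $\Gamma_g$ are designed so that $m\ge0$ implies \eqref{eq:constraints}.

\subsubsection{Navigation Field}
The reference is steered by $\rho_n(R_g)=-\grad P(R_g)$.
The potential $P=P_a+P_r$ is the sum of the attractive term $P_a=\phi(R_g^\T R_d)$ and a repulsive term $P_r$.
Let $\mathcal A\subset SO(3)$ be the open set of strictly admissible references on which $P$ is finite.

\begin{asm}\label{asm:data}
The target $R_d$ belongs to $\mathcal A$.
On $\mathcal A$, both $\rho_n$ and $\Gamma$ are locally Lipschitz, and $0<\Gamma\le k_p(2-\varepsilon_\Gamma)$.
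\end{asm}

This adds nothing to the setting of \cite{pet}.
The upper bound is part of the definition of $\Gamma$, Lipschitz continuity is invoked at the start of the proof there, and positivity is used in \cite[Eq.~(10)]{pet}.
Positivity cannot simply be dropped: if $\Gamma(R_0)=0$, a body at rest with $R=R_g=R_0$ never moves under the law below.

As in \cite{pet}, let $D$ be the set of $R_0\in\mathcal A$ for which the solution of
\begin{equation}\label{eq:gamma}
\gamma'(s)=\rho_n(\gamma(s)),\qquad\gamma(0)=R_0,
\end{equation}
exists in $\mathcal A$ for all $s\ge0$ and tends to $R_d$.
The size of $D$ is studied in \cite{nakano2023}.
We use only its definition.

\section{PERIODIC EVENT-TRIGGERED REFERENCE GOVERNOR ON $SO(3)$}

\subsection{Update Mechanism}
Fix $T_s,\kappa,\varepsilon>0$ and $c_\Gamma>1$, and let $t_k=t_0+kT_s$.
For $t\in[t_k,t_{k+1})$, set $\chi(t)=1$ if
\begin{equation}\label{eq:event}
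\Gamma(R_g(t_k))-c_\Gamma V(t_k)\ge0,
\end{equation}
and $\chi(t)=0$ otherwise.
The update law \cite[Eq.~(6)]{pet} reads
\begin{equation}\label{eq:update}
\dot R_g=\lambda(t)\rho_n(R_g),\quad
\lambda:=\frac{\kappa\,\chi\,m}{\max\{\|\rho_n(R_g)\|,\varepsilon\}} .
\end{equation}
The closed loop is formed by \eqref{eq:plant}, \eqref{eq:pd}, and \eqref{eq:update}, and it starts from $(R,\omega,R_g)(t_0)=(R_0,\omega_0,R_0)$.

\subsection{Stability Analysis}
The following is \cite[Theorem~1]{pet}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:data} hold, and let $R_0\in D$ and $\omega_0\in\R^3$ satisfy $V(R_0,\omega_0,R_0)\le\Gamma(R_0)$.
Then the closed loop has a unique solution on $[t_0,\infty)$.
The functions $R$ and $\omega$ are $C^1$, and $R_g$ is continuous and is $C^1$ away from the instants $t_k$.
Moreover,
(i) $V(t)\le\Gamma(R_g(t))$ for all $t\ge t_0$;
(ii) $R_g(t)\to R_d$; and
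(iii) $R(t)\to R_d$ and $\omega(t)\to0$ as $t\to\infty$.
\end{thm}

\begin{proof}
On each sampling interval, $\chi$ is a constant determined at the left endpoint, and the vector field is locally Lipschitz on $SO(3)\times\R^3\times\mathcal A$.
Solving interval by interval gives a unique maximal solution on some $[t_0,T)$.
It has the stated regularity, since $\chi$ enters only the equation for $R_g$.

\emph{Step 1: The margin stays nonnegative.}
Otherwise, since $m(t_0)\ge0$, there are $a<b$ with $m(a)=0$ and $m<0$ on $(a,b]$.
The function $\Gamma$ is Lipschitz on the compact set $R_g([a,b])$, and $\|\dot R_g\|\le\kappa|m|$ by \eqref{eq:update}.
Thus $m$ is Lipschitz on $[a,b]$, and \eqref{eq:Vdot} gives a constant $L$ such that $\dot m\ge-L|m|=Lm$ almost everywhere on $[a,b]$.
Then $e^{-Lt}m$ is nondecreasing on $[a,b]$, which contradicts $m(b)<0=m(a)$.
Hence (i) holds on $[t_0,T)$, and $\lambda\ge0$.

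\emph{Step 2: The reference has a limit.}
Let $\gamma$ solve \eqref{eq:gamma}, and put $\gamma(\infty):=R_d$.
Because $R_0\in D$, the map $\gamma:[0,\infty]\to\mathcal A$ is continuous.
Define the nondecreasing function $S(t):=\int_{t_0}^t\lambda(u)\,du$.
Both $R_g$ and $\gamma\circ S$ solve $\dot X=\lambda(t)\rho_n(X)$ with $X(t_0)=R_0$, so uniqueness yields
\begin{equation}\label{eq:clock}
R_g(t)=\gamma(S(t)).
\end{equation}
Thus $R_g$ stays in the compact set $\gamma([0,\infty])\subset\mathcal A$.
Since (i) bounds $\omega$, it follows that $T=\infty$.
By monotonicity, $S$ has a limit $S_\infty\in[0,\infty]$, and therefore
\[
R_g(t)\to R_*:=\gamma(S_\infty)\in\mathcal A .
\]

\emph{Step 3: The energy tends to zero.}
Let $\ell:=\limsup_{t\to\infty}V(t)$.
By (i), $\ell<2k_p$.
Write $x=(R,\omega)$, which is bounded, and choose $u_n\to\infty$ such that $V(u_n+1)\to\ell$ and $x(u_n)$ converges.
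Let $\bar x=(\bar R,\bar\omega)$ be the solution of \eqref{eq:plant} and \eqref{eq:pd} with the constant reference $R_*$ and $\bar x(0)=\lim_n x(u_n)$.
By \eqref{eq:Vdot}, its energy $\bar V$ is nonincreasing, so $\bar x$ exists on $[0,1]$.
The right-hand side of \eqref{eq:plant} with \eqref{eq:pd} is polynomial in $(x,R_g)$.
Gronwall's inequality thus gives a constant $C$, independent of $n$, such that for $r\in[0,1]$,
\begin{align*}
\|x(u_n+r)-\bar x(r)\|\le{}& C\|x(u_n)-\bar x(0)\|\\
&+C\sup_{t\ge u_n}\|R_g(t)-R_*\|\to0 .
\end{align*}
Consequently, $\bar V(0)=\lim_nV(u_n)\le\ell=\bar V(1)$, and
\[
k_d\int_0^1\|\bar\omega\|^2\,dr=\bar V(0)-\bar V(1)\le0 .
\]
So $\bar\omega\equiv0$ on $[0,1]$, and \eqref{eq:plant} and \eqref{eq:pd} force $\sk(\bar R^\T R_*)=0$.
By \eqref{eq:crit}, $\ell=\bar V(1)\in\{0,2k_p\}$.
Hence $\ell=0$.

\emph{Step 4: The limit is the target.}
We now have $V\to0$ and $\Gamma(R_g)\to\Gamma(R_*)>0$.
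Therefore \eqref{eq:event} holds for all large $k$, and
\begin{equation}\label{eq:lambda}
\lambda(t)\to\lambda_\infty:=\frac{\kappa\,\Gamma(R_*)}{\max\{\|\rho_n(R_*)\|,\varepsilon\}}>0 .
\end{equation}
It follows that $S_\infty=\infty$, that is, $R_*=R_d$.
This is (ii).
Finally, $V=\frac12\omega^\T J\omega+\frac{k_p}{4}\|R-R_g\|^2\to0$ gives (iii).
\end{proof}

\subsection{Exponential Convergence}
Theorem~\ref{thm:main} did not use the gradient form of $\rho_n$.
For the rate, we need the local form of the potential, which is also used in \cite[Eqs.~(13a) and (15)]{pet}.
The next statement is \cite[Theorem~2]{pet} with this hypothesis made explicit.

\begin{thm}\label{thm:exp}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that $P_r$ vanishes near $R_d$.
Then, for each solution, there are $c,C>0$ such that for all $t\ge t_0$,
\[
\|R-R_d\|+\|\omega\|+\|R_g-R_d\|\le Ce^{-ct}.
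\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, for large $t$ we can write $R=R_d\exp\hat p$ and $R_g=R_d\exp\hat q$ with $z:=(p,\omega,q)\to0$.
Near $R_d$, taking the gradient in the Frobenius metric gives $\rho_n=\frac12R_g\sk(R_g^\T R_d)$.
(Rescaling the metric changes only the positive constant $\mu$ below.)
We have
\begin{align*}
\sk(R^\T R_g)^\vee&=q-p+O(\|z\|^2),\\
\sk(R_g^\T R_d)^\vee&=-q+O(\|z\|^2).
\end{align*}
The differential of $\exp$ at $0$ is the identity, so \eqref{eq:plant}, \eqref{eq:pd}, \eqref{eq:update}, and \eqref{eq:lambda} yield, as $t\to\infty$,
\begin{align*}
\dot p&=\omega+o(\|z\|),\\
J\dot\omega&=-k_pp-k_d\omega+k_pq+o(\|z\|),\\
\dot q&=-\mu q+o(\|z\|),\qquad\mu:=\lambda_\infty/2>0 .
\end{align*}
The matrix $H$ of the linear part of $\dot z$ is block triangular.
Its eigenvalues are $-\mu$ and the roots of $J_is^2+k_ds+k_p$, where $J_1,J_2,J_3>0$ are the eigenvalues of $J$.
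Thus $H$ is Hurwitz, and there is $M=M^\T>0$ with $H^\T M+MH=-I_9$.
For all large $t$,
\[
\tfrac{d}{dt}\,z^\T Mz=-\|z\|^2+o(\|z\|^2)\le-\tfrac12\|z\|^2,
\]
so $z$ decays exponentially.
Since $\|\exp\hat v-I_3\|\le\sqrt2\|v\|$, the estimate holds for large $t$.
Increasing $C$ covers the remaining bounded interval.
\end{proof}

\begin{cor}\label{cor:cont}
Under their respective hypotheses, Theorems~\ref{thm:main} and~\ref{thm:exp} also hold for the continuous-time governor \cite[Eq.~(4)]{pet}, that is, for \eqref{eq:update} with $\chi\equiv1$.
\end{cor}

\begin{proof}
The proofs use two facts about $\chi$.
It is a constant in $[0,1]$ on each sampling interval, fixed at the left endpoint, and in Step~4 it equals $1$ for all large $t$.
Both hold for $\chi\equiv1$.
\end{proof}

\section{COMPARISON WITH THE ORIGINAL PROOF}
The closed loop is unchanged, so we refer to \cite[Section~V]{pet} for simulations and compare the two arguments instead.

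For existence and safety, \cite{pet} derives an a priori growth bound and passes through a truncated auxiliary system.
Here one scalar inequality gives (i), and global existence follows from (i) and \eqref{eq:clock}.

For (ii), \cite{pet} bounds the margin from below for a fixed time after each successful test, shows that infinitely many tests succeed, and appeals to \cite[Lemmas~9--12]{nakano2023} for the normalized navigation flow.
For (iii), it uses a gradient inequality for $P$, geometric decay across the active intervals, summability of the reference motion, and two applications of Barbalat's Lemma.
None of these estimates appears above.
The original proof also needs $V\to0$ for a constant reference, in order to show that infinitely many tests succeed.
Step~3 proves this for a convergent reference by essentially the same invariance argument, and (ii) and (iii) then follow at once.

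For the rate, linearization replaces the Lyapunov function with a cross term used in \cite{pet}.

\section{CONCLUSIONS}
This letter gave a short, self-contained proof of safety and convergence of the PET-ERG on $SO(3)$, under Assumption~\ref{asm:data} and for safe initial states with $R_0\in D$.
The convergence is exponential when the repulsive potential vanishes near the target.
The argument rests on the monotone motion of the reference along a single integral curve.
It also shows that, under these hypotheses, the event trigger is not needed for convergence of the cascade.

\end{document}
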